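\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm}
\usepackage[shortlabels,inline]{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\acl}{acl}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{problem}[equation]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\title{Fast equivariant layers for all permutation groups\\ with few parameters}
\author{Claude}
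\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear layers equivariant to the symmetric group have two convenient properties. Their number of parameters does not grow with the size of the input, and they have a basis, the diagram basis, whose elements are applied by summing and broadcasting. Similar bases have been found for other groups, one family at a time. We show that the first property comes close to forcing the second. Consider any class of finite permutation groups in which the layers of each tensor order have a bounded number of parameters. We prove that every layer of fixed order with \(N\) inputs and outputs can be applied with \(O(N\log N)\) arithmetic operations. We also prove that the class has diagram bases if and only if its layers do not include Fourier transforms on arbitrarily large vector spaces over a fixed finite field. In particular, diagram bases and linear cost algorithms exist whenever the number of parameters at order \(l\) is \(2^{o(l^2)}\). This threshold is sharp, and so is the factor \(\log N\) for algorithms with bounded coefficients. The proofs use Cherlin and Hrushovski's theory of finite structures with few types.
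\end{abstract}

\section{Introduction}

Requiring a linear layer to commute with a permutation group ties its weights together along the orbits of the group \cite{ravanbakhsh}. The saving in parameters can be enormous. A layer \((\RR^n)^{\otimes 2}\to(\RR^n)^{\otimes 2}\) equivariant to the symmetric group \(\Sigma_n\) has \(15\) parameters for every \(n\geq4\) \cite{maron}. A saving in computation is a separate matter, since the tied matrix is still dense, and a matrix with only two distinct entries can have nearly quadratic cost.

For \(\Sigma_n\), Godfrey, Rawson, Brown and Kvinge \cite{godfrey} obtained that saving by a change of basis. They replaced the orbit basis with a generalization of the diagram basis of the partition algebra. Each of its elements sums the input into a smaller array and then copies the sums into the output, as in \cite{pan}, so its cost is linear. Layers of the same shape have been derived for exchangeable matrices, incidence structures, hierarchies and weight spaces \cite{hartford,albooyeh,wang,navon}. Each derivation starts from an explicit list of the orbits of a particular group. This leaves open whether few parameters and fast computation go together for a reason, and which groups have diagram bases.

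We answer both questions, assuming only that the parameter counts are bounded. Theorem~\ref{thm:fast} says that under this assumption every layer with \(N\) inputs and outputs costs \(O(N\log N)\) operations. Theorem~\ref{thm:class} says that there is exactly one obstruction to diagram bases, namely the presence of Fourier transforms on \(\FF_p^d\), with \(p\) fixed and \(d\) unbounded, among the layers. The obstruction forces at least \(2^{\Omega(l^2)}\) parameters at order \(l\). Any slower growth, such as that of the Bell numbers, therefore guarantees diagram bases.

The algorithm works in a bounded number of rounds. In each round the input is arranged into fibers, and the data on each fiber is replaced by its inner products with a family of test functions. We show that there is an invariant family, of size comparable to the fiber, in which each row of the layer has a bounded number of nonzero coefficients. Each round thus makes the rows sparser while enlarging the data by only a constant factor. For \(\Sigma_n\) the test functions are constants and point masses, and the rounds are sums. In general, a round can be carried out with fast Fourier transforms.

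We count arithmetic operations and treat indexing as free. Our constants depend on the class and the tensor order, and the proof does not estimate them. The structure theory we quote \cite{CH} depends on the classification of finite simple groups.

In summary, we give
\begin{enumerate*}[(i)]
\item an \(O(N\log N)\) algorithm for the layers of every class of permutation groups with bounded parameter counts,
\item a characterization of the classes among these that have diagram bases, and
\item a sharp sufficient condition for diagram bases that involves only the number of parameters.
\end{enumerate*}

\section{Related Work}

Implementing equivariant layers by pooling and broadcasting goes back to DeepSets \cite{zaheer}. The works \cite{hartford,albooyeh,wang,navon,pan,godfrey} treat symmetric groups and their direct and wreath products. Pearce-Crump and Knottenbelt \cite{pearce} give diagrammatic algorithms for \(\Sigma_n\) and three families of continuous groups. Diagrams for finite general linear groups appear in Knop's tensor envelopes \cite{knop}. For the groups they cover, these constructions are more explicit than ours.

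Fourier methods are the other source of fast layers; see \cite{zhao} for a recent implementation. General algorithms for the Fourier transform on a finite group \cite{umans} have cost measured by the order of the group, which can be exponential in the size of a layer. Bounds for permutation modules are studied in \cite{hansen}. We know of no earlier result that derives a nearly linear cost from the parameter counts alone.

The groups we consider are well studied in model theory. Kantor, Liebeck and Macpherson \cite{KLM} classified the primitive ones, and Cherlin and Hrushovski \cite{CH} treated the general case; see \cite{wolf} for an introduction. Theorem~\ref{thm:CH} is theirs. The closest precursor of Theorem~\ref{thm:class} is the theory of \(\aleph_0\)-categorical, \(\aleph_0\)-stable structures \cite{CHL}, in which definable sets are Boolean combinations of weakly normal ones \cite{HP}. Diagram bases are a linear counterpart of that property. Most of our work concerns the unstable case, where it fails. Lemma~\ref{lem:corr} is a version of a known independence principle \cite{hrushovski,tao,JT}, which we prove in the form we need. Pruning a fast Fourier transform is an idea of Markel \cite{markel}, and our lower bounds use Morgenstern's determinant bound \cite{morgenstern}.

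\section{Background}
\label{sec:background}

Let \(G\) be a group of permutations of a finite set \(X\). For finite \(G\)-sets \(Y\) and \(Z\), a \emph{layer} is an equivariant linear map \(\RR^Y\to\RR^Z\). Each orbit \(R\subseteq Y\times Z\) gives a layer
\begin{equation}
(e_Rv)(z)=\sum_{y:\,(y,z)\in R}v(y),
\end{equation}
and these layers form the \emph{orbit basis}.

\begin{definition}
A \textbf{feature set of order \(m\)} is a \(G\)-set that is the image of a nonempty invariant subset of \(X^m\) under an equivariant map.
\end{definition}

The set \(X^m\) indexes the tensor power \((\RR^X)^{\otimes m}\). Another example is the set of \(m\)-element subsets of \(X\). A feature set of order \(m\) also has every larger order, and orders add under products. If \(|X|\geq2\), a disjoint union of two feature sets of order \(m\) has order \(m+2\), because two extra coordinates can be either equal or unequal.

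\begin{definition}
For a class \(\cG\) of finite permutation groups \((G,X)\), let \(\pi(l)\) be the supremum over \(\cG\) of the number of orbits of \(G\) on \(X^l\). The class is \textbf{bounded} if \(\pi(l)<\infty\) for every \(l\).
\end{definition}

A layer between feature sets of order \(m\) has at most \(\pi(2m)\) parameters. For the symmetric groups, \(\pi(l)\) is the Bell number \(B(l)\).

\begin{remark}
By \cite[Thm.~2]{CH}, finiteness of \(\pi(4)\) already implies boundedness. It is therefore enough to check the layers \((\RR^X)^{\otimes2}\to(\RR^X)^{\otimes2}\). We do not use this fact below.
\end{remark}

A \emph{program} for a linear map is a sequence of steps, each forming a linear combination \(\alpha s+\alpha's'\) of two inputs or earlier results, such that every output is among the results. Its \emph{length} is the number of steps. We allow complex coefficients, since separating real and imaginary parts costs a constant factor.

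\begin{definition}
A \textbf{sum--broadcast operator of multiplicity \(K\)} is a composite
\[
\RR^Y\xrightarrow{\ S\ }\RR^W\xrightarrow{\ B\ }\RR^Z
\]
of equivariant \(0/1\) matrices, where \(W\) is a finite \(G\)-set, \(S\) has at most \(K\) ones in each column, and \(B\) has at most \(K\) ones in each row. A class \(\cG\) \textbf{has diagram bases} if for every \(m\) there is a \(K\) such that, for every group in \(\cG\), these operators span the layers between any two feature sets of order \(m\).
\end{definition}

Such an operator costs at most \(K(|Y|+|Z|)\) additions. The basis elements \(d_{\mathcal P}\) of \cite{godfrey} have multiplicity one, with \(W=X^k\), where \(k\) is the number of blocks of \(\mathcal P\) that contain both an input index and an output index.

\begin{problem}
\label{prob}
Determine how fast the layers of an arbitrary bounded class can be applied, and which bounded classes have diagram bases.
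\end{problem}

The following notion turns out to be the obstruction.

\begin{definition}
A class \textbf{contains Fourier transforms} if there are an order \(m\) and a prime \(p\) with the following property. For arbitrarily large \(d\), some group in the class has feature sets \(Y,Z\) of order \(m\) and an equivariant map \(\CC^Y\to\CC^Z\) whose matrix, in suitable orderings of \(Y\) and \(Z\), is block diagonal with every block equal to the character table of \(\FF_p^d\).
\end{definition}

\section{The limit of a bounded class and its rank one sets}
\label{sec:limit}

Both theorems are proved by passing to the limit of a sequence of counterexamples. This section describes the limit and states the three propositions behind the algorithm. All proofs are in the appendices.

Fix a sequence \((G_i,X_i)\) in a bounded class and a nonprincipal ultrafilter on the indices. Limits and the phrase ``almost all \(i\)'' refer to this ultrafilter. Let \(G\) be the ultraproduct of the \(G_i\). A \emph{sort} is an ultraproduct of feature sets of a fixed order, and a \emph{point} is an element of a sort. A finite tuple of points is again a point, and we write \(ac\) for \((a,c)\). Boundedness implies that the stabilizer \(G_c\) of a point has finitely many orbits on each sort.

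A subset of a sort, a function or a group structure is \emph{definable over \(c\)} if it is \(G_c\)-invariant. It is \emph{definable} if this holds for some \(c\). A definable set is a finite union of orbits, so it is the ultraproduct of finite sets, which we call its \emph{finite versions}. A definable complex function takes finitely many values and has finite versions too. Sizes and programs always refer to finite versions. The symbols \(O(\cdot)\) and \(\asymp\) denote bounds that hold for almost all \(i\), with constants independent of \(i\).

Every subgroup \(L\supseteq G_c\) is itself the stabilizer of a point. Indeed, \(Lc\) is definable, so \(L\) is an ultraproduct of subgroups \(L_i\), and \(G_i/L_i\) is an image of the orbit of \(c_i\). We can thus treat definable objects, such as cosets and characters, as points.

Write \([a/c]\) for the orbit \(G_ca\) and \(|a/c|\) for its size. The orbit--stabilizer formula gives
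\begin{equation}
\label{eq:mult}
|ab/c|=|a/c|\,|b/ac|.
\end{equation}
We say that \(a\) is \emph{algebraic over \(c\)}, and write \(a\in\acl(c)\), if \([a/c]\) is finite, or equivalently if \(|a/c|=O(1)\). The set \(\acl(c)\) meets each sort in a finite set.

The theory recalled in Appendix~\ref{sec:CH} provides a \emph{rank} \(\rk(a/c)\), a nonnegative integer that vanishes exactly when \(a\in\acl(c)\). For tuples of indices permuted by \(\Sigma_n\), it counts the distinct entries of \(a\) that do not occur in \(c\). The rank of a set definable over \(c\) is the largest \(\rk(a/c)\) among its elements.

\begin{definition}
A \textbf{vector group over \(c\)} is an elementary abelian \(p\)-group, for some prime \(p\), that is definable over \(c\) and has rank one. The limit is \textbf{tame} if, for every \(c\) and every vector group over \(c\), each definable character has a finite \(G_c\)-orbit.
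\end{definition}

A function on a rank one set \(D\) may have far more than \(|D|\) translates. The first proposition splits it into test functions that do not.

\begin{proposition}
\label{prop:decomp}
Let \(D=[a/c]\) have rank one, and let \(f:D\to\CC\) be definable over \(cz\). Then \(f\) is a finite sum of functions \(f_j\), where \(f_j\) is definable over \(cw_j\) for a point \(w_j\) satisfying
\[
w_j\in\acl(cz),\qquad |w_j/c|=O(|D|).
\]
If the limit is tame, we can arrange for each \(j\) that either \(w_j\in\acl(c)\), or \(w_j\in D\) and \(f_j\) is supported on \(\{w_j\}\).
\end{proposition}

The second proposition computes the inner products with all translates of a test function.

\begin{proposition}
\label{prop:transform}
Let \(D=[a/c]\) have rank one, and let \(f:D\to\CC\) be definable over \(cw\). Put \(W=[w/c]\), and put \(f_{\sigma w}=\sigma f\) for \(\sigma\in G_c\). Then the map
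\[
\CC^D\to\CC^W,\qquad v\mapsto\Bigl(\sum_{y\in D}f_{w'}(y)v(y)\Bigr)_{w'\in W}
\]
has a program of length \(O((|D|+|W|)\log|D|)\) with coefficients \(O(1)\).
\end{proposition}

Together they give one round of the algorithm. Define the \emph{row rank} of an orbit \(R=G\cdot(y,z)\) to be \(\rk(y/z)\). It measures the support of a row of \(e_R\), and is unrelated to the rank of \(e_R\) as a matrix.

\begin{proposition}
\label{prop:round}
Let \(Y,Z\) be sorts, and let \(R\subseteq Y\times Z\) be an orbit of row rank \(r\geq1\). Then there is a finite sum
\[
e_R=\sum_j\lambda_j\,e_{R_j}T_j,
\]
where the \(\lambda_j\) are constants, \(Y_j\) is a sort of size \(O(|Y|)\), \(R_j\subseteq Y_j\times Z\) is an orbit of row rank \(r-1\), and \(T_j:\CC^Y\to\CC^{Y_j}\) is equivariant. Each \(T_j\) has a program of length \(O(|Y|\log|Y|)\) with coefficients \(O(1)\). If the limit is tame, each \(T_j\) can be chosen with \(O(1)\) nonzero entries per column.
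\end{proposition}

\section{Fast layers and the existence of diagram bases}
\label{sec:main}

We now return to finite groups and solve Problem~\ref{prob}.

\begin{theorem}
\label{thm:fast}
For every bounded class \(\cG\) and every \(m\) there is a constant \(K\) with the following property. For every group in \(\cG\) and all feature sets \(Y,Z\) of order \(m\), every layer \(\RR^Y\to\RR^Z\) has a program of length at most
\[
K\bigl(|Y|\log_2(2|Y|)+|Z|\bigr).
\]
If the entries of the layer lie in \([-1,1]\), the coefficients of the program have modulus at most \(K\).
\end{theorem}

In particular, a layer \((\RR^n)^{\otimes m}\to(\RR^n)^{\otimes m'}\) costs \(O(n^m\log n+n^{m'})\), where \(n=|X|\). The weights enter only in a final linear combination, so the rest of the program does not change during training.

\begin{theorem}
\label{thm:class}
For a bounded class \(\cG\), the following are equivalent.
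\begin{enumerate}[(a)]
\item \(\cG\) has diagram bases.
\item For every \(m\) there is a \(K\) such that, throughout \(\cG\), every orbit basis element between feature sets \(Y,Z\) of order \(m\) has a program of length at most \(K(|Y|+|Z|)\) with coefficients of modulus at most \(K\).
\item \(\cG\) does not contain Fourier transforms.
\end{enumerate}
\end{theorem}

So if any algorithm with bounded coefficients achieves linear cost at all orders, then summing and broadcasting achieve it too. Condition (c) can often be verified by counting.

\begin{corollary}
\label{cor:growth}
A bounded class with \(\pi(l)=2^{o(l^2)}\) has diagram bases. Its layers of each order cost \(O(|Y|+|Z|)\) operations.
\end{corollary}

The symplectic groups over \(\FF_2\) show that \(o(l^2)\) cannot be replaced by \(O(l^2)\). They also show that the logarithm in Theorem~\ref{thm:fast} is necessary when coefficients are bounded. See Appendix~\ref{sec:examples}.

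\section{Conclusion and open questions}

For permutation groups, bounded parameter counts imply fast computation. Sums and broadcasts suffice unless the layers include Fourier transforms over a fixed finite field, and then the cost rises by at most a logarithmic factor.

Two questions remain. First, our programs exist for each group, but we do not show how to construct them in nearly linear time from generators of the group. Second, it would be useful to know how the constants depend on the parameter counts. Does a layer with \(N\) inputs and outputs, in a space of layers of dimension \(k\), always have a program of length \(N(k\log N)^{O(1)}\)? This would cover groups of Lie type over growing fields, which are outside our setting.

\appendix

\section{Finite structures with few types}
\label{sec:CH}

This appendix states everything we take from \cite{CH}, in the notation of Section~\ref{sec:limit}.

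\begin{theorem}[Cherlin--Hrushovski]
\label{thm:CH}
The limit of a sequence in a bounded class has the following properties.
\begin{enumerate}[label=\textup{(CH\arabic*)},leftmargin=*]
\item \emph{Finite rank.} There is a \(G\)-invariant function \(\rk(a/c)\) with values in the nonnegative integers. It depends only on \(\acl(ac)\) and \(\acl(c)\), vanishes exactly when \(a\in\acl(c)\), and satisfies
\[
\rk(ab/c)=\rk(a/c)+\rk(b/ac),\qquad \rk(a/cz)\leq\rk(a/c).
\]
Write \(a\perp_cz\) when the inequality is an equality. For all \(a,c,z\) there is an \(a'\in[a/c]\) with \(a'\perp_cz\).
\item \emph{Modularity.} For all \(a,b\) there is an \(e\in\acl(a)\cap\acl(b)\) with \(a\perp_eb\).
\item \emph{Coordinates.} Every point is algebraic over a tuple \(x_1\dots x_s\) in which each \(x_j\) either is algebraic over \(x_{<j}=x_1\dots x_{j-1}\) or lies in a geometry definable over \(x_{<j}\). Here a \emph{geometry} is a rank one set \(J\) of one of three kinds:
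\begin{enumerate}[(1)]
\item every definable subset of \(J\) is finite or cofinite;
\item \(J\) is a projective space over a finite field, with definable collinearity and a definable hyperplane;
\item a vector group acts definably and regularly on \(J\).
\end{enumerate}
\item \emph{Finite basis property.} Each vector group \(V\) has finitely many definable subsets \(Q_1,\dots,Q_q\) such that every definable subset of \(V\) is a Boolean combination of the \(Q_j\), finite sets, and cosets of definable subgroups of finite index.
\end{enumerate}
\end{theorem}

We explain how this matches the book. Give \(X_i\) one relation for each orbit on \(X_i^l\), for each \(l\), padding the list with empty relations to length \(\pi(l)\). Let \(M\) be the ultraproduct. If \(M\) is finite, the theorem holds with all ranks zero. Otherwise, the \(l\)-types of \(M\) are exactly its finitely many \(G\)-orbits on \(l\)-tuples. Our points are then the elements of \(M^{\mathrm{eq}}\), our notion of definability is the first order one, and \(M\) is \emph{strongly quasifinite}. By \cite[Thm.~2]{CH}, its theory is that of a Lie coordinatizable structure.

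Properties (CH1), (CH2) and (CH4) are among those collected in \cite[Thm.~7]{CH}; see \S2.2, \S5.6 and \S6.6 there. We have stated (CH4) only in rank one. Property (CH3) follows from the definition of Lie coordinatization \cite[\S2.1]{CH}. List the relevant nodes of the coordinatizing tree from the root upward. When a geometry has two sorts, insert an algebraic point that names the sort in use. The fully embedded pure sets and pure projective spaces are of kind (1). The remaining projective spaces carry a nondegenerate pairing, which defines hyperplanes, so they are of kind (2). The affine spaces and the spaces of quadratic forms are of kind (3).

We use two immediate consequences. First, (CH1) makes \(\perp\) symmetric and transitive, and shows that it is unaffected by adjoining algebraic points. Second:
\begin{equation}
\label{eq:cover}
\parbox{0.82\linewidth}{A geometry of kind (2) or (3) is covered by the images of at most two definable finite-to-one maps with domain \(V\) or \(V\setminus\{0\}\), for a single vector group \(V\).}
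\end{equation}
For kind (3), choose an origin. For kind (2), choose an origin in the complement of the hyperplane. This makes the complement a vector group, and each nonzero vector has a direction in the hyperplane. Note that the finite fibers of a definable map have bounded size, since there are finitely many orbits.

\section{Proofs}
\label{sec:proofs}

\subsection{From rank to size}

\begin{lemma}
\label{lem:equi}
Let \(V\) be a vector group over \(c\).
\begin{enumerate}[(a)]
\item Every infinite definable subset of \(V\) has size \(\asymp|V|\).
\item For every infinite \(G_c\)-orbit \(P\subseteq V\) there is an \(\eta\in(0,1)\) such that the following holds in almost all finite versions. If \(b\in P\) and \(U\leq V\) is any subspace of codimension at most \(\eta\dim V\), then \(|P\cap(b+U)|\geq\eta|U|\).
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove (b) assuming \(|P|\asymp|V|\). A subgroup \(N\leq V\) definable over \(c\) is finite or has finite index. Otherwise we could choose a coset of \(N\) not algebraic over \(c\), and then an element of it not algebraic over \(c\) and the coset. That element would have rank at least two. Let \(V^0\) be the intersection of the finitely many subgroups of finite index that are definable over \(c\).

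Pass to a finite version, and let \(H\) be the stabilizer of \(c\). It has \(k=O(1)\) orbits on \(V\). It also has \(k\) orbits on the character group of \(V\), since both numbers equal the dimension of the invariants in \(\CC^V\). Let \(\mathcal O\) be an orbit of characters. The sets of products of at most \(j\) elements of \(\mathcal O\) are invariant, and they grow strictly with \(j\) until they fill the subgroup \(\langle\mathcal O\rangle\). Hence
\begin{equation}
\label{eq:products}
\text{every element of \(\langle\mathcal O\rangle\) is a product of at most \(k\) elements of \(\mathcal O\).}
\end{equation}
The common kernel of \(\mathcal O\) is invariant and has index \(|\langle\mathcal O\rangle|\leq(2|\mathcal O|)^k\). If the characters in \(\mathcal O\) are nontrivial on \(V^0\), this kernel has size \(O(1)\), so \(|\mathcal O|=\Omega(|V|^{1/k})\). The normalized Fourier coefficients of \(1_P\) are constant on orbits. Parseval's identity therefore gives
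\[
|\widehat{1_P}(\chi)|=O(|V|^{-1/(2k)})\qquad\text{whenever }\chi|_{V^0}\neq1.
\]

Let \(U\) have codimension at most \((\dim V)/(4k)\), and put \(U'=U\cap V^0\). The density of \(P\) in \(b+U'\) is the sum of \(\widehat{1_P}(\chi)\chi(b)\) over the \(O(|V|^{1/(4k)})\) characters trivial on \(U'\). Those nontrivial on \(V^0\) contribute \(o(1)\). The others sum to the density of \(P\) in \(b+V^0\). This density is the same for every \(b\in P\), so it is at least \(|P|/|V|\). Since \(|U'|\asymp|U|\), (b) follows under our assumption.

For (a), let \(S\subseteq V\) be infinite and definable. Enlarge \(c\) so that \(S\) and the sets \(Q_j\) of (CH4) are definable over \(c\). Let \(P\) be a \(G_c\)-orbit with \(|P|\asymp|V|\). Choose \(s\in S\setminus\acl(c)\) and \(b\in P\setminus\acl(cs)\), and put \(v=b-s\). Then \(\rk(bv/c)=2\), so \(b\notin\acl(cv)\). Thus \(P\cap(S+v)\) is infinite.

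Each \(Q_j\) either contains \(P\) or misses it. By (CH4), \(P\cap(S+v)\) differs by a finite set from \(P\cap T\), where \(T\) is a union of cosets of a definable subgroup of finite index. The case of (b) already proved gives \(|P\cap T|\asymp|V|\). This proves (a), which in turn removes the assumption from (b).
\end{proof}

\begin{lemma}
\label{lem:size}
If \(a\perp_cz\), then \(|a/cz|\asymp|a/c|\). In particular, every infinite definable subset of a rank one orbit \(D\) has size \(\asymp|D|\).
\end{lemma}

\begin{proof}
Every infinite definable subset of a geometry \(J\) has size \(\asymp|J|\). This is clear for kind (1), and it follows from \eqref{eq:cover} and Lemma~\ref{lem:equi}(a) for the other kinds.

Take coordinates \(x=x_1\dots x_s\) for \(a\) as in (CH3), and move them by \(G_{ca}\) so that \(x\perp_{ca}z\). Then \(x\perp_cz\). By additivity and monotonicity, \(\rk(x_j/czx_{<j})=\rk(x_j/cx_{<j})\) for each \(j\). The two corresponding orbits are therefore both finite, or both infinite subsets of one geometry. In either case their sizes are comparable. By \eqref{eq:mult} and \(a\in\acl(x)\),
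\[
|a/cz|\,|x/acz|=|ax/cz|\asymp|ax/c|=|a/c|\,|x/ac|.
\]
Each factor on the left is at most the corresponding factor on the right, which proves the first claim. For the second, let \(D=[a/c]\). An infinite subset definable over \(z\) contains a point \(a'\notin\acl(cz)\), and then \(a'\perp_cz\).
\end{proof}

\subsection{Charts and test functions}

If \(a\notin\acl(c)\), take coordinates for \(a\) and the least \(j\) with \(a\in\acl(cx_1\dots x_j)\). Put \(d=cx_{<j}\). Additivity gives \(1\leq\rk(a/d)\leq\rk(x_j/d)\leq1\), and then \(\rk(x_j/da)=0\). Thus
\begin{equation}
\label{eq:link}
\rk(a/d)=1,\qquad \acl(da)=\acl(dx_j),\qquad x_j\text{ lies in a geometry definable over }d.
\end{equation}
This links \(a\) to a geometry only through a correspondence with finite fibers, and a definable function need not be constant on those fibers. The next lemma removes the difficulty on a subset of positive density.

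\begin{lemma}
\label{lem:chart}
Let \(D=[a/c]\) have rank one. There are a tuple \(d\) extending \(c\) with \(a\notin\acl(d)\), a group \(V\), and an element \(b\in V\), such that:
\begin{enumerate}[(a)]
\item either \(V=0\), or \(V\) is a vector group over \(d\) and \(\acl(da)=\acl(db)\);
\item for every definable \(f:D\to\CC\) there is a finite linear combination \(\phi\) of definable characters of \(V\) with \(f(a')=\phi(b')\) for all but finitely many \((a',b')\in\Omega:=[ab/d]\).
\end{enumerate}
Moreover, \(D'=[a/d]\) satisfies \(|D'|\asymp|D|\), and \(|V|=O(|D|)\).
\end{lemma}

We call these data a \emph{chart at \(a\)}.

\begin{proof}
Start from \eqref{eq:link}, with \(b=x_j\) in the geometry \(J\). If \(J\) is of kind (2) or (3), take parameters defining the group and maps of \eqref{eq:cover} and the sets \(Q_j\) of (CH4). Move them by \(G_d\) to be independent of \(b\) over \(d\), adjoin them to \(d\), and replace \(b\) by a preimage in \(V\). In all cases we still have \(a\notin\acl(d)\) and \(\acl(da)=\acl(db)\).

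Now extend \(d\), keeping \(a\notin\acl(d)\), so that the finite set \([a/db]\) is as small as possible. Let \(f\) be definable over \(z\). Consider \((a',b')\in\Omega\) with \(b'\notin\acl(dz)\), which excludes finitely many pairs. Choose \(\sigma\in G_d\) carrying \((a',b')\) to \((a,b)\). Then \(a\notin\acl(d,\sigma z)\), so minimality gives \([a/d,\sigma z,b]=[a/db]\). Moving back, we get
\[
[a'/dzb']=[a'/db'].
\]
The right side is the whole fiber of \(\Omega\) over \(b'\), and \(f\) is constant on the left side. Hence, apart from finitely many pairs, \(f(a')\) is a definable function of \(b'\in[b/d]\).

If \(J\) is of kind (1), this function is constant outside a finite set. Then so is \(f\) on \(D'\), and we take \(V=0\) and \(b=0\). Otherwise \([b/d]\) is contained in or disjoint from each \(Q_j\). By (CH4) applied to its level sets, the function agrees outside a finite set with a function on \(V/U\), for a definable subgroup \(U\) of finite index. Expanding in the characters of \(V/U\) proves (b). The size estimates follow from Lemmas~\ref{lem:equi} and~\ref{lem:size}.
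\end{proof}

For definable functions on a rank one orbit \(D\), put
\[
\langle f,g\rangle=\lim_i\ \EE_{y\in D_i}f_i(y)\overline{g_i(y)}.
\]
By Lemma~\ref{lem:size}, \(\|f\|=0\) exactly when \(f\) has finite support. Charts depend on choices that break the symmetry. The following lemma lets us remove those choices.

\begin{lemma}
\label{lem:corr}
Let \(D\) be definable over \(e\), and suppose \(u\perp_ev\). Let \(f\) and \(g\) be functions on \(D\), definable over \(eu\) and \(ev\) respectively, with \(\langle f,g\rangle\neq0\). Then \(\langle f,h\rangle\neq0\) for some \(h\) definable over a point \(w\in\acl(e)\).
\end{lemma}

\begin{proof}
In a finite version, let \(H\) be the stabilizer of \(e\), and define
\[
\Gamma\phi=\EE_{\sigma\in H}\langle\phi,\sigma g\rangle\,\sigma g
\]
using the normalized inner product. This operator is positive semidefinite, commutes with \(H\), and has trace \(O(1)\). Whenever \(\sigma v\in[v/eu]\), we have \(\langle f,\sigma g\rangle=\langle f,g\rangle\). Therefore
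\[
\langle f,\Gamma f\rangle=\EE_{\sigma\in H}|\langle f,\sigma g\rangle|^2\geq\frac{|v/eu|}{|v/e|}\,|\langle f,g\rangle|^2.
\]
By Lemma~\ref{lem:size}, this is bounded away from zero. The functions \(\Gamma f\) are uniformly bounded and invariant under the stabilizer of \(eu\). Taking the limit of their values on each orbit gives a function \(k\), definable over \(eu\), with \(\langle f,k\rangle\neq0\).

Let \(L=\{\sigma\in G_e:\|\sigma k-k\|=0\}\). This is a subgroup containing \(G_{eu}\), and we claim that it has finite index in \(G_e\). The number \(\|\sigma k-k\|\) depends only on the double coset of \(G_{eu}\) containing \(\sigma\), so it takes finitely many values. Translates of \(k\) by distinct cosets of \(L\) are thus at distance at least some \(\delta>0\). In the finite versions these translates are within \(o(1)\) of the vectors \(\Gamma\sigma f\). For each \(\varepsilon>0\), only \(O(1/\varepsilon)\) eigenvalues of \(\Gamma\) exceed \(\varepsilon\). So the image under \(\Gamma\) of a ball of fixed radius contains only boundedly many points at mutual distance at least \(\delta/2\). This proves the claim.

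It follows that \(L=G_w\) for a point \(w\in\acl(e)\). Average \(k\) over the finite versions of \(L\), and take limits on each orbit to obtain \(h\), definable over \(w\). The maximum of \(\|\sigma k-k\|\) over the finite versions of \(L\) tends to zero, since a sequence of maximizers defines an element of \(L\). Hence \(\|h-k\|=0\), and \(\langle f,h\rangle\neq0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
Let \(\cA\) be the space of functions on \(D\) that are definable over some point of \(\acl(cz)\). Each of them is constant on the classes of an equivalence relation that is definable over \(cz\) and has finitely many classes. There are finitely many such relations, so \(\cA\) is finite dimensional.

Let \(\cA_0\subseteq\cA\) be the span of the functions permitted as \(f_j\) in the statement, using the more restrictive list in the tame case. It contains every finitely supported member of \(\cA\), since the support of such a function lies in \(D\cap\acl(cz)\). Suppose \(\cA_0\neq\cA\). Then there is an \(f\in\cA\) orthogonal to \(\cA_0\) with \(\|f\|>0\).

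Let \(f\) be definable over a tuple \(u\in\acl(cz)\) extending \(c\). Choose \(a\notin\acl(u)\) in the support of \(f\). Take a chart at \(a\), and move it by \(G_{ca}\) so that \(d\perp_{ca}u\). Since \(d\perp_ca\), we obtain
\[
d\perp_cu,\qquad a\notin\acl(du).
\]
Thus \(f1_{D'}\) has infinite support, and \(\langle f,f1_{D'}\rangle>0\).

For a definable character \(\chi\) of \(V\), let \(g_\chi(a')\) be the mean of \(\chi(b')\) over the finitely many \(b'\) with \((a',b')\in\Omega\). Set \(g_\chi=0\) outside \(D'\). By Lemma~\ref{lem:chart}, \(f1_{D'}\) agrees outside a finite set with a linear combination of such functions. So \(\langle f,g_\chi\rangle\neq0\) for some \(\chi\). The function \(g_\chi\) is definable over the point \(v=(d,\chi)\). A finite abelian group has as many characters as elements, so
\[
|v/d|\leq|V|=O(|D|).
\]
In the tame case \(|v/d|=O(1)\).

By (CH2), \(u\perp_ev\) for some \(e\in\acl(u)\cap\acl(v)\), and we may include \(c\) in \(e\). Lemma~\ref{lem:corr} gives a function \(h\), definable over some \(w\in\acl(e)\), with \(\langle f,h\rangle\neq0\). Since \(w\in\acl(u)\), we have \(w\in\acl(cz)\) and \(w\perp_cd\). Since also \(w\in\acl(v)\), Lemma~\ref{lem:size} and \eqref{eq:mult} give
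\[
|w/c|\asymp|w/d|=O(|v/d|).
\]
In both cases this shows \(h\in\cA_0\), contradicting the choice of \(f\).
\end{proof}

\subsection{The main theorems}

Proposition~\ref{prop:transform} is proved in Appendix~\ref{sec:algorithm}, using only the lemmas above.

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Let \((y,z)\in R\). By \eqref{eq:link}, there is a tuple \(z'\) extending \(z\) with \(\rk(y/z')=1\). By (CH2), there is a point \(c\in\acl(y)\cap\acl(z')\) with \(y\perp_cz'\). Monotonicity and additivity give
\[
\rk(y/c)=\rk(y/cz)=1,\qquad\rk(c/z)=r-1.
\]
Put \(D=[y/c]\), and let \(f\) be the indicator of \([y/cz]\subseteq D\). Write \(f=\sum_jf_j\) as in Proposition~\ref{prop:decomp}, and extend these functions by zero to \(Y\). Define
\[
Y_j=G\cdot(c,w_j),\qquad R_j=G\cdot\bigl((c,w_j),z\bigr).
\]
Since \(w_j\in\acl(cz)\), the row rank of \(R_j\) is \(r-1\). Since \(c\in\acl(y)\), we have \(|Gc|\,|D|=O(|Y|)\), and so \(|Y_j|=|Gc|\,|w_j/c|=O(|Y|)\).

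Let \(T_j\) be the matrix whose row indexed by \(\sigma(c,w_j)\) is \(\sigma f_j\). It is well defined and equivariant. It consists of \(|Gc|\) copies of the map in Proposition~\ref{prop:transform}, each reading the input on a translate of \(D\). Its cost is therefore \(O(|Y|\log|Y|)\). A point \(y'\in Y\) lies in the translate of \(D\) belonging to \(c'\) for only \(O(1)\) points \(c'\in Gc\). In the tame case each such \(c'\) contributes \(O(1)\) rows that are nonzero at \(y'\). This gives the claim about columns.

It remains to verify the identity. The orbits \([c/yz]\) and \([w_j/cz]\) are finite; let \(\nu\) and \(\nu_j\) be their sizes. The group \(G_{cz}\) fixes \(f\) and acts on the orbits \([w_j/cz]\) through a finite quotient. Averaging \(f=\sum_jf_j\) over that quotient gives
\[
f(y')=\sum_j\frac1{\nu_j}\sum_{w\in[w_j/cz]}T_j\bigl((c,w),y'\bigr).
\]
Translate this identity to each \((c',z')\in G\cdot(c,z)\), and sum over \(c'\) with \(y'\) and \(z'\) fixed. The left side counts the points \(c'\) with \((y',c',z')\in G\cdot(y,c,z)\). That count is \(\nu\) if \((y',z')\in R\), and zero otherwise. Thus
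\[
e_R=\sum_j\frac1{\nu\nu_j}\,e_{R_j}T_j.
\]
Each entry of this identity involves a bounded number of nonzero terms, so it also holds in almost all finite versions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
A layer is a combination of at most \(\pi(2m)\) orbit basis elements, with its entries as coefficients. It therefore suffices to treat the \(e_R\). If no constant works, choose for each \(i\) a group, feature sets and an orbit \(R_i\) for which the constant \(i\) fails. Pass to the limit.

We show by induction on the row rank that, for every orbit \(R\subseteq Y\times Z\) in any two sorts, \(e_R\) has a program of length \(O(|Y|\log(2|Y|)+|Z|)\) with coefficients \(O(1)\). In row rank zero, each row has \(O(1)\) ones, and the cost is \(O(|Z|)\). The inductive step is Proposition~\ref{prop:round}. So one constant works for almost all \(R_i\), a contradiction.
\end{proof}

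\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{(a) implies (b).} Select a basis of sum--broadcast operators of multiplicity \(K\). Their coordinates in the orbit basis form an invertible integer matrix of size at most \(\pi(2m)\), with entries between \(0\) and \(K\). By Cramer's rule, its inverse has bounded entries. Each \(e_R\) is therefore a combination of boundedly many sum--broadcast operators with bounded coefficients.

\emph{(b) implies (c).} Morgenstern's bound \cite{morgenstern} says that a program for a square matrix \(A\), with coefficients of modulus at most \(K\geq1\), has length at least \(\log|\det A|/\log(2K)\). A block diagonal Fourier transform on \(\CC^Y\) with blocks of size \(p^d\) has \(|\det A|=p^{d|Y|/2}\), so it needs length \(\Omega(d|Y|)\). It is also a combination of at most \(\pi(2m)\) orbit basis elements with coefficients of modulus one. Under (b) it has length \(O(|Y|)\), so \(d\) is bounded.

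\emph{(c) implies (a).} Suppose (a) fails at order \(m\). For each \(i\), choose a group and an orbit \(R_i\) between feature sets of order \(m\) such that \(e_{R_i}\) is outside the span of the sum--broadcast operators of multiplicity \(i\). Pass to the limit.

Suppose the limit is tame. Iterating Proposition~\ref{prop:round} expresses \(e_R\) as a combination of products \(e_{R'}T\), where \(R'\) has row rank zero and \(T\) is equivariant with \(O(1)\) nonzero entries per column. Expand each \(T\) in the orbit basis and take real parts of the coefficients. This puts \(e_R\) in the span of the sum--broadcast operators of multiplicity \(O(1)\), a contradiction.

So there are a vector group \(V\) over some \(c\) and a definable character \(\chi\) with infinite \(G_c\)-orbit. In the \(i\)th finite version, let \(H\) be the stabilizer of \(c\). Let \(U\) be the group of characters generated by \(H\chi\), and let \(N\) be their common kernel. Then \(U\) is the character group of \(V/N\cong\FF_p^{d_i}\), and the \(d_i\) are unbounded. The Fourier transform \(\CC^{V/N}\to\CC^U\) is \(H\)-equivariant. Inducing it to \(G_i\) gives a block diagonal Fourier transform between
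\[
Y=G_i\times_H(V/N)\qquad\text{and}\qquad Z=G_i\times_HU.
\]
Both sets have boundedly many orbits. Each orbit of \(Y\) is an image of the orbit of a pair \((c,v)\) with \(v\in V\). By \eqref{eq:products}, each orbit of \(Z\) is an image of the orbit of a tuple consisting of \(c\) and boundedly many elements of \(H\chi\). Hence \(Y\) and \(Z\) are feature sets of bounded order, and \(\cG\) contains Fourier transforms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Suppose \(\cG\) contains Fourier transforms at order \(m\). Given \(l\), take a block with \(d\geq l\), and choose \(l\) of its columns indexed by linearly independent vectors. By choosing \(l\) rows, with repetition allowed, we obtain every \(l\times l\) matrix of \(p\)th roots of unity. This matrix is constant on each orbit in \(Y^l\times Z^l\). Hence \(\pi(2ml)\geq p^{l^2}\) for all \(l\), contrary to the hypothesis. Now apply Theorem~\ref{thm:class}.
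\end{proof}

\section{An algorithm for multiplication on a rank one set}
\label{sec:algorithm}

Here we prove Proposition~\ref{prop:transform}. We cover \(D\) by \(O(\log|D|)\) translates of a chart and compute one Fourier transform for each. This alone would cost a second logarithm. We save it by showing that the later transforms act on inputs supported on few cosets.

\paragraph{The chart.}
Take a chart \((d,V,\Omega,D')\) from Lemma~\ref{lem:chart}, and let \(P\) be the projection of \(\Omega\) to \(V\). Consider the functions \(f_{w'}\) for \(w'\in W\), together with the indicators of the sets \(\sigma D'\) for \(\sigma\in G_c\). They fall into finitely many \(G_d\)-orbits. So there is a constant \(t\geq1\) such that each of these functions \(g\) satisfies
\begin{equation}
\label{eq:local}
g(a)=\phi_g(b)\quad\text{for all but at most \(t\) pairs }(a,b)\in\Omega,
\end{equation}
where \(\phi_g\) is a combination of at most \(t\) characters with coefficients \(O(1)\). This also holds in almost all finite versions, and we work in one of them from now on. Let \(H\) be the stabilizer of \(c\), and let \(\mu=O(1)\) be the common size of the fibers of \(\Omega\to D'\).

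\paragraph{Covering the input.}
There is a constant \(\beta\in(0,1)\) with \(|D'|\geq(1-\beta)|D|\). Since \(H\) is transitive on \(D\), a random translate of \(D'\) covers an expected fraction at least \(1-\beta\) of any subset. We can therefore choose \(\sigma_1,\sigma_2,\ldots\in H\) in turn so that
\[
E_j=D\setminus(\sigma_1D'\cup\dots\cup\sigma_jD')\qquad\text{satisfies}\qquad|E_j|\leq\beta^j|D|.
\]
The set \(E_j\) is empty after \(O(\log|D|)\) choices. Split the input as \(v=\sum_jv_j\), where \(v_j\) is its restriction to \(E_{j-1}\cap\sigma_jD'\). We process each \(v_j\) separately and add the results.

\paragraph{Reducing one piece to a Fourier transform.}
Fix \(j\). Translating by \(\sigma_j^{-1}\) only permutes the inputs and outputs, so assume \(\sigma_j=1\). Compute
\[
\tilde v(b)=\frac1\mu\sum_{a:\,(a,b)\in\Omega}v_j(a)\qquad(b\in V)
\]
in \(O(|D|)\) steps. For \(g=f_{w'}\), equation \eqref{eq:local} gives
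\[
\sum_{a\in D}g(a)v_j(a)=\sum_{b\in V}\phi_g(b)\tilde v(b)+\frac1\mu\sum_{(a,b)\in\Omega}\bigl(g(a)-\phi_g(b)\bigr)v_j(a).
\]
The first sum on the right is a combination of at most \(t\) Fourier coefficients of \(\tilde v\). The second has at most \(t\) nonzero terms. Apart from the Fourier transform of \(\tilde v\), this piece therefore costs \(O(|D|+|W|)\). If \(V=0\), the proof is complete.

\paragraph{Pruning the transform.}
Otherwise let \(n=\dim V=O(\log|D|)\). The vector \(\tilde v\) is supported on the set \(S\) of those \(b\) that \(\Omega\) pairs with a point of \(E_{j-1}\).

For \(s<j\), apply \eqref{eq:local} to the indicators of \(\sigma_1D',\dots,\sigma_sD'\). Let \(N_s\) be the common kernel of the characters that occur, and let \(F_s\subseteq V\) be the set of second coordinates of the exceptional pairs. The subspaces \(N_s\) decrease, \(N_s\) has codimension at most \(ts\), and \(|F_s|\leq ts\). Refine this chain to a complete flag
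\[
V=V_0\supset V_1\supset\dots\supset V_n=0.
\]
Then \(V_{ts}\subseteq N_s\) whenever \(s<j\) and \(ts\leq n\).

The fast Fourier transform along this flag computes the transform on each coset of \(V_h\) from the transforms on its \(p\) cosets of \(V_{h+1}\). This takes \(O(|V_h|)\) steps per coset, with roots of unity as coefficients. Cosets that miss \(S\) can be skipped. The total cost is therefore
\begin{equation}
\label{eq:pruned}
O\Bigl(\sum_{h=0}^{n-1}|S+V_h|\Bigr).
\end{equation}

Take \(\eta\) from Lemma~\ref{lem:equi}(b) for the orbit \(P\), and put \(s_0=\min(j-1,\lfloor\eta n/t\rfloor)\). Let \(s\leq s_0\). The cosets of \(V_{ts}\) that meet \(F_s\) have total size at most \(ts\,p^{-ts}|V|\). Consider a coset \(C\) that meets \(S\) but not \(F_s\). Each of the first \(s\) indicators is constant on the pairs \((a,b)\in\Omega\) with \(b\in C\). Each vanishes on one such pair, because \(C\) meets \(S\). So every point of \(P\cap C\) is paired with a point of \(E_s\).

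At most \(\mu|E_s|\) points of \(V\) are paired with points of \(E_s\), and Lemma~\ref{lem:equi}(b) gives \(|P\cap C|\geq\eta|C|\). Hence
\[
|S+V_{ts}|\leq ts\,p^{-ts}|V|+\frac\mu\eta\,\beta^s|D|=O(\gamma^s|D|)
\]
for any fixed \(\gamma\) with \(\max(\beta,1/2)<\gamma<1\). The sets \(S+V_h\) decrease with \(h\). So \eqref{eq:pruned} is
\[
O\Bigl(|D|\sum_{s<s_0}\gamma^s+n\gamma^{s_0}|D|\Bigr)=O\bigl((1+n\gamma^j)|D|\bigr),
\]
where we used \(n\gamma^{\lfloor\eta n/t\rfloor}=O(1)\).

Summing over the \(O(\log|D|)\) values of \(j\), the Fourier transforms cost \(O(|D|\log|D|)\) in total. The remaining steps cost \(O((|D|+|W|)\log|D|)\), and every coefficient used is \(O(1)\). This proves Proposition~\ref{prop:transform}. \qed

\section{Examples}
\label{sec:examples}

\subsection{Products, hierarchies and hypergraphs}

A product of \(k\) symmetric groups, acting on the disjoint union of their domains, has at most \(k^lB(l)\) orbits on \(l\)-tuples. Take a feature set of order \(m\) for this product, and any group of permutations of that set which contains the image of the product. For fixed \(k\) and \(m\), these groups form a class with
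\[
\pi(l)\leq k^{ml}B(ml)=2^{O(l\log l)}.
\]
Corollary~\ref{cor:growth} gives diagram bases for all of them at once. This includes the symmetry groups of uniform hypergraphs and exchangeable arrays, and iterated wreath products of symmetric groups of fixed depth. Multiplicities above one arise naturally. On unordered pairs, summing edge features to nodes and broadcasting back has multiplicity two.

\subsection{General linear groups}

Fix \(q\), and let \(\mathrm{GL}_d(\FF_q)\) act on \(X=\FF_q^d\). The orbit of a tuple is determined by the linear relations among its entries, so \(\pi(l)=q^{\Theta(l^2)}\). By M\"obius inversion, the layers between tensor powers are spanned by the indicators of linear systems \(Ay=A'z\), as in \cite{knop}. Each of these is a sum--broadcast operator of multiplicity one. The growth condition of Corollary~\ref{cor:growth} is therefore not necessary for diagram bases.

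\subsection{Symplectic groups}

Let \(\mathrm{Sp}_{2d}(\FF_2)\) act on \(X=\FF_2^{2d}\), preserving the form \(\omega\). By Witt's theorem, the orbit of a tuple is determined by its linear relations and its Gram matrix, so \(\pi(l)\leq2^{2l^2}\). The layer with entries \((-1)^{\omega(y,z)}\) is the character table of \(X\). This class therefore has no diagram bases. By Morgenstern's bound, this layer needs \(\Omega(|X|\log|X|)\) steps when coefficients are bounded, which matches Theorem~\ref{thm:fast}.

The rounds of the algorithm can be seen in the layer on \(X^2\) with entries \((-1)^{\omega(y_1,z_1)+\omega(y_2,z_2)}\). The first round fixes \(c=y_1\) and trades the coordinate \(y_2\) for the test function indexed by \(w=z_2\). The second fixes \(c=z_2\) and trades \(y_1\) for \(w=z_1\). The intermediate array has \(|X|^2\) entries throughout, and at the end each output is a single entry of it.

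\end{document}
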